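# Enumeration Is Optimal under SETH for Linear Optimization over the Markowitz Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of maximizing a linear function over the mean-variance efficient portfolios of $n$ assets, with no short sales and a positive definite covariance matrix. Enumerating the faces of the simplex solves it with $2^n$ linear programs. We prove that the problem is $\mathcal{NP}$-hard and that, under the strong exponential time hypothesis (SETH), the base 2 cannot be lowered. This holds even for deciding whether a given asset occurs in some efficient portfolio. Under the same hypothesis, the base 2 is optimal for two related problems in $n$ variables: optimization over the efficient set of two linear criteria on a combinatorial cube, and minimization of a product of two positive affine functions on a combinatorial cube cut by a slab.

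**Key words:** Global optimization, efficient set, portfolio selection, multiplicative programming, strong exponential time hypothesis.

## 1 Introduction

An investor who weighs return against risk is left with a curve of efficient portfolios. To pick one, the investor may bring in a further linear objective, such as the dividend yield or the exposure to one sector. The task looks harmless, because the curve has one parameter and each of its points solves a convex program.

Kuno [8] motivates optimization over efficient sets with this example. For linear criteria, he proves $\mathcal{NP}$-hardness and outlines an algorithm that enumerates faces of the feasible set. By analogy with linear multiplicative programming, he also predicts that two criteria suffice for hardness. Work on parametric and bilevel programming has since essentially confirmed the prediction [2, 7, 15]. However, $\mathcal{NP}$-hardness leaves much room for improving on enumeration. The knapsack problem used in [8], for instance, has $2^n$ candidate solutions but can be solved in about $2^{n/2}$ steps.

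In this paper, we show that under SETH no such improvement exists for the portfolio problem, nor for the linear bicriteria and multiplicative problems on the cube-like feasible sets defined below. Sections 2 and 3 introduce the problems and discuss earlier work. Section 4 contains the main construction, which tests all clauses of a sparse Boolean formula with only logarithmically many auxiliary variables. We derive the lower bounds in Section 5 and give the matching algorithms in Section 6. Section 7 lists some open questions.

## 2 Bicriteria optimization

We consider the linear problem

$$\left|\begin{array}{ll}\text{maximize}&\mathbf c^1\mathbf x\\ \text{maximize}&\mathbf c^2\mathbf x\\ \text{subject to}&\mathbf x\in F,\end{array}\right.\tag{1}$$

where $F\subset\mathbb R^n$ is a polytope, and the portfolio problem

$$\left|\begin{array}{ll}\text{maximize}&\mathbf r\mathbf x\\ \text{minimize}&\mathbf x^{\mathsf T}\mathbf Q\mathbf x\\ \text{subject to}&\mathbf x\in S=\{\mathbf x\in\mathbb R^n\mid \mathbf x\ge\mathbf 0,\ \mathbf e^{\mathsf T}\mathbf x=1\},\end{array}\right.\tag{2}$$

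where $\mathbf Q$ is symmetric positive definite and $\mathbf e$ is the all-ones vector. All data are rational and encoded in binary. A feasible point is *efficient* if no feasible point is at least as good in both criteria and better in one. Let $E_L$ and $E_M$ denote the efficient sets of (1) and (2). Both have standard descriptions by weights.

**Theorem 2.1.** *(a) A point lies in $E_L$ if and only if it maximizes $(\lambda\mathbf c^1+(1-\lambda)\mathbf c^2)\mathbf x$ over $F$ for some $\lambda\in(0,1)$.*

*(b) A point lies in $E_M$ if and only if it minimizes $\frac12\mathbf x^{\mathsf T}\mathbf Q\mathbf x-\lambda\mathbf r\mathbf x$ over $S$ for some $\lambda\ge0$.*

*Proof.* For (a), see [14]. In (b), the minimizer is unique and hence efficient. Conversely, an efficient $\mathbf x'$ minimizes the variance over $S$ subject to $\mathbf r\mathbf x\ge\mathbf r\mathbf x'$. All constraints are linear, so the last one has a Lagrange multiplier $\lambda\ge0$. □

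**Definition 2.1.** A *combinatorial cube* is a nonempty bounded subset of $\mathbb R^n$ given by $n$ pairs of linear inequalities, such that no point of the set makes both members of a pair active.

**Lemma 2.2.** *A combinatorial cube has exactly $2^n$ vertices, one for each choice of an active inequality from every pair. Its edges join the choices that differ in one pair.*

*Proof.* A vertex has at least $n$ active inequalities, hence exactly one from each pair. Relaxing one of them gives a bounded edge, at whose other end the partner inequality must be active. Starting from any vertex, we therefore reach all choices. □

For $0<\varepsilon\le1/4$, an *$\varepsilon$-cube* is a set of the form

$$0\le x_j\le1+\sum_{i>j}a_{ji}x_i\quad(j=1,\dots,n),\qquad\text{where }\sum_{i>j}|a_{ji}|\le\varepsilon .$$

By downward induction on $j$, every upper bound lies in $[2/3,4/3]$ on this set. Hence it is a combinatorial cube.

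## 3 Target problems and earlier work

Our main target is

$$\left|\begin{array}{ll}\text{maximize}&\mathbf d\mathbf x\\ \text{subject to}&\mathbf x\in E_M.\end{array}\right.\tag{3}$$

We also treat the two problems that are compared at the end of [8]:

$$\left|\begin{array}{ll}\text{maximize}&\mathbf d\mathbf x\\ \text{subject to}&\mathbf x\in E_L,\end{array}\right.\tag{4}$$

$$\left|\begin{array}{ll}\text{minimize}&(\mathbf c^1\mathbf x+\gamma_1)(\mathbf c^2\mathbf x+\gamma_2)\\ \text{subject to}&\mathbf x\in F.\end{array}\right.\tag{5}$$

Negating one factor turns (5) into the maximization form used there.

Problem (4) goes back to Philip [13]. Sugishita and Carvalho [15], and independently Ketkov and Prokopyev [7], proved $\mathcal{NP}$-hardness of the closely related bilevel linear program with one upper-level variable. Disser and Skutella [2] had earlier obtained hardness results for parametric linear programming. Matsui [10] proved that (5) is $\mathcal{NP}$-hard. These results do not determine the best exponential running time. The reduction in [15] spends several real variables on each Boolean variable, and the one in [10] uses quadratically many in total.

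We know of no earlier hardness result for (3). The set $E_M$ can be traced by the critical line method [9], and solution paths of parametric linear and quadratic programs can be exponentially long [4, 12]. Such examples, however, restrict only algorithms that follow the path.

To bound all algorithms, we use the following hypothesis, which originates in [5].

**SETH.** For every $\eta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

We also need the sparsification lemma.

**Theorem 3.1** ([6]). *For every $k$ and $\rho>0$ there is a constant $C$ with the following property. In time $2^{\rho N}\operatorname{poly}(N)$, any $k$-CNF formula in $N$ variables can be written as a disjunction of at most $2^{\rho N}$ $k$-CNF formulas in the same variables, each with at most $CN$ clauses.*

The constant $C$ is large, so a reduction that preserves the base 2 cannot afford a new variable for each clause. We therefore let the variables that encode the truth assignment also evaluate the clauses, in their low-order digits.

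Several ingredients come from earlier work. Storing many products in the digits of one number is Kronecker substitution, and Williams [17] used related packing for dimension reduction. Generating all assignments by folding one parameter is the mechanism behind [12, 15]. Piecewise linear circuits were simulated with rapidly decreasing weights by linear programs in [11] and by quadratic programs in [3]. The rank-one identity in Lemma 5.3 adapts the triangular matrices of [1, Section 8].

## 4 One gate per Boolean variable

Fix integers $k\ge2$ and $\Delta\ge1$. Let $\Phi$ be a CNF formula with variables $X_1,\dots,X_N$ and $M\ge1$ clauses. Assume that each clause has between 1 and $k$ literals, on distinct variables, and that each variable occurs in at most $\Delta$ clauses. Implied constants may depend on $k$ and $\Delta$.

**The clause graph.** We form an acyclic multigraph on the nodes $1,\dots,N,\infty$. A clause on the variables with indices $i_1<\dots<i_r$ contributes the path

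$$i_1\to i_2\to\dots\to i_r\to\infty .$$

The arc leaving $i_j$ *carries* the clause's literal on $X_{i_j}$. Arcs that do not enter $\infty$ are called *inner*.

Color the clauses greedily with $\chi=k\Delta$ colors so that clauses sharing a variable have different colors. Put

$$P=k^{\chi},\qquad D=kP,\qquad e_\gamma=P+k^{\gamma-1}\quad(\gamma=1,\dots,\chi).$$

Each arc $a$ receives an *exponent* $e(a)$. For a clause of color $\gamma$ and length $r$, the inner arcs have exponent $e_\gamma$ and the last arc has exponent $D-(r-1)e_\gamma\ge1$.

Let $T$ be the least power of two with $T\ge8(k+2)M\Delta^k$, and define $q$ by $2^q=T^D$. Since $D$ is constant and $M\le\Delta N$, we have $q=O(\log N)$.

Given a truth assignment, call an arc *live* if the literal it carries is false. For every node $i$, define

$$G_i=1+\sum_{\text{live arcs }a:\,j\to i}T^{-e(a)}G_j.\tag{6}$$

One digit of $G_\infty$ counts the falsified clauses.

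**Lemma 4.1.** *Suppose that the assignment falsifies $v$ clauses. Then $1\le G_i\le2$ for every node $i$, and*

$$T^DG_\infty=TZ+v+\xi,$$

*where $Z$ is an integer with $0\le Z<2^q$, $0\le\xi\le1/8$, and $v+\xi\le T/2$.*

*Proof.* At most $M$ arcs enter any node, so induction gives $1\le G_i\le1+2M/T\le2$. Expanding (6), we obtain

$$G_\infty=1+\sum_\pi T^{-e(\pi)},$$

where $\pi$ ranges over the nonempty paths of live arcs that end at $\infty$, and $e(\pi)$ is the sum of the exponents on $\pi$.

Suppose that the last arc of $\pi$ belongs to a clause of color $\gamma$ and length $r$. Then $e(\pi)=D$ exactly when the inner exponents sum to $(r-1)e_\gamma$, a number smaller than $D$. Let $j$ be the number of inner arcs.

If $j\ge k$, their exponents sum to at least $jP$. Hence

$$e(\pi)-D\ge jP-(D-1)\ge j-k+1.$$

If $j<k$, the lowest $\chi$ base-$k$ digits of their sum are the numbers of inner arcs of each color. Thus $e(\pi)=D$ forces $j=r-1$, with all inner arcs of color $\gamma$. Consecutive arcs meet at a variable that occurs in both of their clauses, so consecutive arcs of the same color belong to the same clause. Therefore $\pi$ is the whole path of one clause. Conversely, every clause path has exponent $D$, and it is live exactly when the clause is falsified.

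It follows that the paths of exponent $D$ contribute $v$ to $T^DG_\infty$. The constant term and the paths of smaller exponent contribute a multiple $TZ$ of $T$, where $0\le Z\le2T^{D-1}<2^q$. At most $M\Delta^j$ paths have $j$ inner arcs, so the remaining paths contribute

$$\xi\le\sum_{j=0}^{k-1}\frac{M\Delta^j}{T}+\sum_{j\ge k}\frac{M\Delta^j}{T^{j-k+1}}\le\frac{(k+2)M\Delta^k}{T}\le\frac18 .$$

Finally, $v+\xi\le M+1\le T/2$. □

**Circuits.** A *circuit of size $s$* is a list of affine functions

$$L_i(\mathbf y)=\beta_i+\sum_{j=0}^{i-1}w_{ij}y_j,\qquad i=1,\dots,s.$$

Its *run* on the input $t\in\mathbb R$ is given by $y_0=t$ and the *gates* $y_i=\max\{0,L_i(\mathbf y)\}$. Its *output* $\varphi(t)$ is the value of $L_s$ in this run. Affine combinations need no gate, and an absolute value needs one because $|h|=2\max\{0,h\}-h$.

**Lemma 4.2.** *From $\Phi$ one can construct in polynomial time a circuit of size $s=N+O(\log N)$ with the following properties:*

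1. *$\varphi(t)\le1$ for all $t\in\mathbb R$.*
2. *If $\Phi$ is satisfiable, then $\varphi(t)=1$ for some $t\in[1,7]$.*
3. *If $\Phi$ is unsatisfiable, then $\varphi(t)\le-1$ for all $t\in\mathbb R$.*

*Proof.* Put $R=3N+4$, $\omega=1/(8T^D)$ and $K=R/\omega$. Starting from $h_1=t-4$, define

$$h_{i+1}=K(|h_i|-g_i),\qquad i=1,\dots,N,$$

where, for every node $i$,

$$g_i=1+\sum_{\text{arcs }a\text{ entering }i}T^{-e(a)}\operatorname{sig}(a).\tag{7}$$

The *signal* $\operatorname{sig}(a)$ is $\max\{0,h_j\}$ if $a$ carries $\neg X_j$, and $\max\{0,-h_j\}$ if $a$ carries $X_j$. Both signals, and also $|h_j|$, are affine in $h_j$ and the single gate $\max\{0,h_j\}$. Thus $N+1$ gates give all $g_i$ and the sum $H=\sum_{i=1}^{N+1}|h_i|$.

With $q+1$ further gates, compute

$$\tau_0=T^{D-1}g_\infty,\qquad \tau_j=|\tau_{j-1}-2^{q-j}|\quad(j=1,\dots,q+1),\qquad V=T\left(\tfrac12-\tau_{q+1}\right).$$

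Suppose that $\tau_0\in[0,2^q]$. The first $q$ steps preserve the distance to $\mathbb Z$ and end in $[0,1]$, so $V=T\operatorname{dist}(\tau_0,\mathbb Z)$. The output is

$$\varphi=1-2\max\{0,H-R+1\}-2\max\{0,2V-\tfrac12\}.$$

The size is $N+q+5$, all coefficients have polynomial length, and property 1 is clear.

Suppose that $H\le R$. Then $\bigl||h_i|-g_i\bigr|\le\omega$ for $i\le N$. Since $g_i\ge1$, none of $h_1,\dots,h_N$ vanishes. Declare $X_i$ true when $h_i>0$, and let $v$ be the number of falsified clauses. An arc leaving $j$ has signal $|h_j|$ if it is live and zero otherwise. Comparing (6) with (7), we obtain by induction

$$|g_i-G_i|\le(M/T)\cdot2\omega\le\omega$$

for every node $i$. In particular, $\tau_0\in[0,2^q]$. The distance to $\mathbb Z$ is 1-Lipschitz, so Lemma 4.1 yields

$$v-\tfrac18\le V\le v+\tfrac14.\tag{8}$$

If $\Phi$ is unsatisfiable, every input therefore has $H>R$ or $V\ge7/8$. This proves property 3.

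For property 2, fix a satisfying assignment. We construct nested intervals $[1,7]=J_1\supset\dots\supset J_{N+1}$ such that, on $J_i$, the functions $h_1,\dots,h_{i-1}$ have the prescribed signs and $h_i$ is affine with range $[-3,3]$. On $J_i$ we have $1\le g_i\le1+3M/T\le2$. Take the closed half of $J_i$ that corresponds to the prescribed sign of $h_i$. There $|h_i|$ runs from 0 to 3, and $h_{i+1}$ is affine and runs from at most $-K$ to at least $K$. Let $J_{i+1}$ be the part of this half on which $|h_{i+1}|\le3$.

For $t\in J_{N+1}$ we have $H\le R-1$, and (8) gives $V\le1/4$. Hence $\varphi(t)=1$. □

## 5 Hardness of (3), (4) and (5)

Fix a rational $\varepsilon\in(0,1/4]$. In the next two lemmas, we use the circuit of Lemma 4.2 and put

$$W=\max\Bigl\{1,\ \max_i\Bigl(|\beta_i|+\sum_j|w_{ij}|\Bigr)\Bigr\}.$$

**Lemma 5.1.** *From $\Phi$ one can construct in polynomial time an instance of (3) with $N+O(\log N)$ assets, in which $\mathbf r$ and $\mathbf d$ are coordinate unit vectors. Its optimal value is positive if $\Phi$ is satisfiable and zero otherwise. Either one of the following can be required in addition:*

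*(a) $\|\mathbf Q-\operatorname{diag}(1,\dots,1,0)\|_2\le\varepsilon$;*

*(b) the optimal value is at least $1-\varepsilon$ if $\Phi$ is satisfiable.*

*Proof.* Take $n=s+2$ assets, indexed $0,\dots,s+1$, with $\mathbf r\mathbf x=x_0$ and $\mathbf d\mathbf x=x_s$. Put

$$\alpha=\frac{\varepsilon}{20n},\qquad\Lambda=(2W)^s,\qquad\delta=\frac{\alpha}{4\Lambda^2}.$$

Let $\sigma_i=\alpha\delta^i$ for $0\le i<s$. Let $\sigma_s=\alpha\delta^s$ for (a), and $\sigma_s=1-10\alpha$ for (b). Introduce the coordinates

$$y_i=x_i/\sigma_i,\qquad z_i=\alpha\delta^iy_i\quad(0\le i\le s),\qquad z_{s+1}=\alpha\,\mathbf e^{\mathsf T}\mathbf x,$$

and define $\mathbf Q$ by

$$\mathbf x^{\mathsf T}\mathbf Q\mathbf x=\|\mathbf z\|^2-2\sum_{i=1}^sz_i\Bigl(\delta^i\beta_iz_{s+1}+\sum_{j<i}\delta^{i-j}w_{ij}z_j\Bigr).$$

All these numbers have polynomial length. The right side is $\mathbf z^{\mathsf T}(\mathbf I+\mathbf B)\mathbf z$, where $\mathbf B$ is symmetric with absolute row sums at most $3W\delta\le\alpha$. The map $\mathbf x\mapsto\mathbf z$ is invertible, so $\mathbf Q$ is positive definite.

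With the choice for (a), we have $\|\mathbf z\|^2=\sum_{i\le s}x_i^2+\alpha^2(\mathbf e^{\mathsf T}\mathbf x)^2$. The norm in (a) is therefore at most $\alpha^2n+\alpha(1+\alpha^2n)\le\varepsilon$.

*Optimality conditions.* Eliminating $x_{s+1}$ turns $S$ into the set given by $\mathbf y\ge\mathbf 0$ and $\sum_{i\le s}\sigma_iy_i\le1$. With $L_0=0$, the variance becomes

$$\alpha^2\Bigl[1+\sum_{i=0}^s\delta^{2i}\bigl(y_i^2-2y_iL_i(\mathbf y)\bigr)\Bigr].$$

Consider an efficient portfolio, with $\lambda$ as in Theorem 2.1(b), and let $\mu\ge0$ be the multiplier of the budget inequality. The Karush–Kuhn–Tucker conditions give

$$y_i=\max\{0,\ L_i(\mathbf y)+f_i-\mu_i\},\qquad i=1,\dots,s,\tag{9}$$

where

$$f_i=\sum_{l>i}\delta^{2(l-i)}w_{li}y_l,\qquad \mu_i=\frac{\mu\sigma_i}{\alpha^2\delta^{2i}}.$$

If $\lambda=0$, then (9) also holds for $i=0$. Note that $f_s=0$ and that $0\le\mu_i\le\delta\mu_s$ for $i<s$.

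Let $Y=\max\{1,y_0,\dots,y_s\}$. We have $|f_i|\le2W\delta^2Y$ and $y_0\le1/\alpha$. Induction in (9) gives $y_i\le(2W)^i(1/\alpha+2\delta^2Y)$. Since $2\Lambda\delta^2\le1/2$, it follows that

$$Y\le2\Lambda/\alpha,\qquad|f_i|\le\alpha/\Lambda .\tag{10}$$

Let $\mathbf y^*$ be the run of the circuit on the input $y_0$. A second induction gives

$$|y_i-y_i^*|\le(2W)^i(\alpha/\Lambda+\delta\mu_s),\qquad i<s.$$

Hence $|L_s(\mathbf y)-\varphi(y_0)|\le\alpha+\Lambda\delta\mu_s$. As $\Lambda\delta\le1$, equation (9) implies

$$y_s\le\max\{0,\varphi(y_0)+\alpha\},\qquad\text{and}\qquad y_s\ge\varphi(y_0)-\alpha\ \text{ if }\mu=0.\tag{11}$$

*The optimal value.* If $\Phi$ is unsatisfiable, (11) shows that $x_s=0$ in every efficient portfolio.

Otherwise, choose $t\in[1,7]$ with $\varphi(t)=1$. By (9) and (10), the minimum-variance portfolio has $y_0\le|f_0|<1$. The portfolio of least variance subject to $x_0\ge\alpha t$ therefore has $y_0=t$, and it is efficient. By (10) and (11), it satisfies

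$$\sum_{i\le s}x_i\le7\alpha+2\alpha\delta Y+\sigma_s(1+\alpha)\le9\alpha+\sigma_s<1.$$

Thus $\mu=0$, and (11) gives $x_s\ge\sigma_s(1-\alpha)>0$. With the choice for (b), this is at least $1-11\alpha\ge1-\varepsilon$. □

**Lemma 5.2.** *From $\Phi$ one can construct in polynomial time an instance of (4) on an $\varepsilon$-cube of dimension $N+O(\log N)$. Its optimal value is 1 if $\Phi$ is satisfiable and 0 otherwise.*

*Proof.* Put $\delta=\varepsilon/(2W)$, and let $F\subset\mathbb R^s$ be the $\varepsilon$-cube

$$0\le x_j\le u_j(\mathbf x):=1+\sum_{i>j}\delta^{i-j}w_{ij}x_i,\qquad j=1,\dots,s.$$

Let $\mathbf c(t)$ have the components $\delta^i(\beta_i+w_{i0}t)$. Set $\mathbf c^1=\mathbf c(0)$, $\mathbf c^2=\mathbf c(8)$ and $\mathbf d\mathbf x=x_s$. By Theorem 2.1(a), the efficient points are the maximizers of $\mathbf c(t)\mathbf x$ for $0<t<8$.

Let $\mathbf y$ be the run on the input $t$. Substituting $\beta_i+w_{i0}t=L_i(\mathbf y)-\sum_{1\le j<i}w_{ij}y_j$ gives

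$$\mathbf c(t)\mathbf x=\sum_{i=1}^s\delta^i\Bigl[y_i-y_i\bigl(u_i(\mathbf x)-x_i\bigr)-\bigl(y_i-L_i(\mathbf y)\bigr)x_i\Bigr].$$

All subtracted terms are nonnegative on $F$. They vanish exactly when $x_i=u_i(\mathbf x)$ for all $i$ with $L_i(\mathbf y)>0$, and $x_i=0$ for all $i$ with $L_i(\mathbf y)<0$. Such points exist by Lemma 2.2, so they are the maximizers.

Since $u_s=1$, every maximizer has $x_s=1$ if $\varphi(t)>0$ and $x_s=0$ if $\varphi(t)<0$. The claim follows from Lemma 4.2. □

A *slab* is the closed region between two parallel hyperplanes.

**Lemma 5.3.** *From $\Phi$ one can construct in polynomial time an instance of (5) in $N+O(\log N)$ variables, in which $F$ is the nonempty intersection of a combinatorial cube with a slab and both factors are positive on $F$. Its optimal value is 1 if $\Phi$ is satisfiable and exceeds 1 otherwise.*

*Proof.* Let $n=N+q$. Define affine functions $g_1,\dots,g_N,g_\infty$ of $\mathbf x\in\mathbb R^n$ by (7), now with the signal $x_j$ for $\neg X_j$ and the signal $g_j-x_j$ for $X_j$. Put $g_i=1$ for $N<i\le n$, and

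$$\psi(\mathbf x)=T^Dg_\infty(\mathbf x)-T\sum_{j=1}^q2^{j-1}x_{N+j}.$$

The system $0\le x_i\le g_i(\mathbf x)$, $i=1,\dots,n$, is triangular and implies $g_i\ge1$. It therefore defines a combinatorial cube $C_0$.

At a vertex of $C_0$, declare $X_i$ true when $x_i=g_i$. Then $g_i=G_i$ at every node, and the last $q$ coordinates encode an arbitrary integer in $[0,2^q)$. By Lemma 4.1, some vertex has $|\psi|\le1/8$ if $\Phi$ is satisfiable. Otherwise all vertices have $|\psi|\ge1$.

We now perturb $C_0$. Write $g_i=b_i+\sum_{j<i}a_{ij}x_j$, where $b_i=g_i(\mathbf 0)\ge1$. Let $U\ge1$ be the largest sum of absolute coefficients, constants included, among $g_1,\dots,g_n,\psi$. Put $\Lambda=(2U)^{n+1}$, $\delta=1/(64\Lambda^2)$, and

$$\kappa(\mathbf x)=\sum_i\delta^{2i}b_ix_i,\qquad \ell(\mathbf x)=\sum_i\delta^ix_i,$$

$$\tilde g_i(\mathbf x)=g_i(\mathbf x)+b_i\kappa(\mathbf x)-\sum_{j>i}\bigl(2\delta^{j-i}+\delta^{2(j-i)}a_{ji}\bigr)x_j .$$

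Let $C_1$ be given by $0\le x_i\le\tilde g_i(\mathbf x)$ for all $i$. It contains the origin.

For $\mathbf x\in C_1$, put $Y=\max\{1,\|\mathbf x\|_\infty\}$. Then $|\tilde g_i-g_i|\le8\delta Y$, and induction gives $x_i\le(2U)^i(1+8\delta Y)$. Hence $Y\le2\Lambda$ and $|\tilde g_i-g_i|\le1/(4\Lambda)$.

Write $x_i=\theta_i\tilde g_i(\mathbf x)$ with $\theta_i\in[0,1]$, and define $\mathbf x^*\in C_0$ recursively by $x_i^*=\theta_ig_i(\mathbf x^*)$. Induction gives

$$|x_i-x_i^*|\le|\tilde g_i(\mathbf x)-g_i(\mathbf x^*)|\le(2U)^i/(4\Lambda).$$

Thus $\tilde g_i\ge3/4$ on $C_1$, so $C_1$ is a combinatorial cube. Moreover, $\psi$ differs by at most $1/8$ at corresponding vertices of $C_0$ and $C_1$.

Let $F=C_1\cap\{|\psi|\le1/2\}$. It contains a vertex of $C_1$ if and only if $\Phi$ is satisfiable. It is nonempty in any case, because $\psi$ is positive at the origin and negative at the vertex where all upper bounds are active.

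Comparing coefficients gives

$$\sum_i\delta^{2i}x_i(\tilde g_i-x_i)=\kappa(1+\kappa)-\ell^2,$$

and therefore

$$(1+2\kappa+2\ell)(1+2\kappa-2\ell)=1+4\sum_i\delta^{2i}x_i(\tilde g_i-x_i).$$

Take the left side as the objective. It is at least 1 on $C_1$, with equality exactly at the vertices. The first factor is positive on $C_1$, and hence so is the second. □

**Theorem 5.4.** *Assume SETH, and let $\eta>0$. None of (3), (4) and (5) can be solved in time $2^{(1-\eta)n}$ times a polynomial in the input length. This remains true for distinguishing the two cases in each of Lemmas 5.1–5.3, under the restrictions stated there.*

*Proof.* Suppose that such an algorithm exists, with $\eta<1$. Given a $k$-CNF formula in $N$ variables, apply Theorem 3.1 with $\rho=\eta/4$. In each resulting formula, at most $\rho N$ variables occur in more than $\Delta=\lceil kC/\rho\rceil$ clauses. Try all values of these variables and simplify.

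We obtain at most $2^{2\rho N}$ formulas, each either trivial or of the kind considered in Section 4. The appropriate lemma turns each nontrivial formula into an instance with $n\le N+O(\log N)$. The total time is

$$2^{2\rho N}\,2^{(1-\eta)N}\operatorname{poly}(N)=2^{(1-\eta/2)N}\operatorname{poly}(N).$$

Since $\eta$ does not depend on $k$, this contradicts SETH. □

Satisfiability is $\mathcal{NP}$-complete already for $k=3$ and $\Delta=4$ [16]. Lemma 5.1 therefore has the following consequence, which does not assume SETH.

**Corollary 5.5.** *Problem (3) is $\mathcal{NP}$-hard. For every fixed $\varepsilon\in(0,1/4]$, it is $\mathcal{NP}$-hard to distinguish an asset that occurs in no efficient portfolio from one that has weight at least $1-\varepsilon$ in some efficient portfolio.*

## 6 Face enumerating algorithms for (3), (4) and (5)

The matching upper bounds come from labeling constraints as active or inactive, as in [8].

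**Proposition 6.1.** *Each of the following can be solved in time $2^n$ times a polynomial in the input length: problem (3); problem (4) on a combinatorial cube; and problem (5) with positive factors on the intersection of a combinatorial cube with a slab.*

*Proof.* For (3), take each $I\subset\{1,\dots,n\}$ and solve the following linear program in $(\mathbf x,\lambda,\nu)$:

$$\left|\begin{array}{lll}\text{maximize}&\mathbf d\mathbf x\\ \text{subject to}&\mathbf x\in S,\quad\lambda\ge0\\ &(\mathbf Q\mathbf x)_i\ge\lambda r_i+\nu,\quad x_i=0,&i\in I\\ &(\mathbf Q\mathbf x)_i=\lambda r_i+\nu,&i\notin I.\end{array}\right.$$

By Theorem 2.1(b), the feasible portfolios of these programs together form $E_M$.

For (4), Theorem 2.1(a) shows that $E_L$ is a union of faces, so some efficient vertex is optimal. List the $2^n$ vertices and test each for efficiency with one linear program.

For (5), the logarithm of the objective is concave, so some vertex of $F$ is optimal. Such a vertex is either a vertex of the cube or a point where an edge of the cube crosses a boundary hyperplane of the slab. By Lemma 2.2, we can list these $O(n2^n)$ points. □

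Together with Theorem 5.4, this shows that under SETH the optimal base is exactly 2 for all three classes.

## 7 Future work

Our reductions use coefficients with polynomially many bits. We have not shown that the base 2 remains optimal when the data are small integers. Conditions (a) and (b) of Lemma 5.1 are also met by different instances. In case (a), the positive optimal value is exponentially small, so that case says nothing about constant additive error.

For (4) and (5) on general polytopes with $m$ constraints, our instances have $m\le2n+2$. Under SETH they exclude every base below $\sqrt2$ as a function of $m$. Whether the base $\sqrt2$ can be attained on general polytopes remains open.
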